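\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\usepackage{paralist}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\usepackage[colorlinks]{hyperref}

\title{Short proofs for the two-player tree search game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two players take turns guessing a uniformly random hidden vertex of a tree of order~$n$, and each wrong guess reveals the direction in which that vertex lies. Boppana and Lewis found the value of this game under optimal play. They also proved that an optimal player beats a uniformly random one with probability asymptotically between $9/16$ and $2/3$, and that for $n \ge 2$ each of two uniformly random players wins with probability strictly between $13/30$ and $17/30$.

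We give short, self-contained proofs of these results, with the same constants and the same ranges of~$n$. For two random players, one integral identity and the Cauchy--Schwarz inequality replace the original case analysis. The same identity leads to a sharper asymptotic result: each of two random players wins with probability $1/2 + O(n^{-1/5})$, uniformly over all trees.
\end{abstract}

\section{Introduction}

A vertex of a tree~$T$ is drawn uniformly at random and hidden from two players, who take turns trying to name it. We call this vertex the \emph{target}. After a wrong guess~$v$, the component of $T \smallsetminus v$ containing the target is announced, and play continues on that component. Whoever names the target wins. On a path, this is the familiar game of ``higher or lower''.

Boppana and Lewis~\cite{BL} introduced this game, building on the search model of Onak and Parys~\cite{OP}; Andrews~\cite{Andrews} has since studied its mis\`ere form. Call a player \emph{random} if each of their guesses is uniform among the remaining vertices. The main results of~\cite{BL} concern an arbitrary tree on $n$~vertices. If both players are optimal, the first wins with probability $\lceil n/2 \rceil / n$. An optimal player facing a random one does best on the star, where the win probability tends to~$\frac23$. For $n \ge 4$, that player wins with probability more than~$\frac{9}{16}$ when moving first and at least $\frac{9}{16} - \frac{5}{16n}$ when moving second. If both players are random and $n \ge 2$, each wins with probability strictly between $\frac{13}{30}$ and~$\frac{17}{30}$. We prove all of these statements from scratch. (We do not rederive the exact formulas for random play on paths in~\cite{BL}, which the general bounds do not use.)

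The only earlier proofs that we know are those in~\cite{BL}. There, the bounds $\frac{9}{16}$, $\frac{13}{30}$, and $\frac{17}{30}$ are proved by inductions with correction terms for small trees. These rest on two lemmas, with twelve parts in all, about the small subtrees that can be cut from a tree, followed by two case analyses.

Our main simplification is a different method for two random players. We fix the target and use Janson's correspondence between random cuts and records~\cite{Janson} to write the first player's advantage as the integral of a product, with one factor for each branch at the target. A one-line identity bounds the $L^2$ norm of each factor, and Cauchy--Schwarz then gives both $\frac{13}{30}$ and~$\frac{17}{30}$. No subtrees are counted and no correction terms are needed. A short additional argument shows that the win probability tends to~$\frac12$ as $n \to \infty$, whatever the tree. This would follow from \cite[Conjecture~5.3]{BL}, but to our knowledge it had not been proved.

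When at least one player is optimal, we keep the inductions of~\cite{BL} and shorten them. In particular, the induction hypothesis for the bound~$\frac{9}{16}$ is theirs. What is new there is a direct count that replaces the two lemmas and nearly all of the cases.

Section~\ref{sec:background} fixes notation. Sections~\ref{sec:optimal}, \ref{sec:mixed}, and~\ref{sec:random} treat the game with zero, one, and two random players, and can be read independently. Section~\ref{sec:questions} lists some questions that we leave open.

\section{Background and notation}
\label{sec:background}

All trees are finite and nonempty. We write $\abs{T}$ for the \emph{order} of~$T$, its number of vertices, and $P_n$ and $S_n$ for the path and the star of order~$n$. A \emph{leaf} is a vertex of degree~$1$. Once a vertex~$v$ has been specified, a sum over~$T'$ runs over the components of $T \smallsetminus v$. If $v$ is guessed, the target lies in~$T'$ with probability $\abs{T'}/\abs{T}$, and it is then uniform in~$T'$.

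Deleting an edge of~$T$ leaves two components, which we call \emph{limbs}. The \emph{base} of a limb is the endpoint of the deleted edge that lies in it. Thus a vertex~$w$ is the base of exactly $\deg(w)$ limbs, where degrees are always taken in~$T$. As $v$ runs over the vertices of~$T$, the components of $T \smallsetminus v$ list every limb exactly once. As in~\cite{BL}, $\ell_k$ denotes the number of limbs of order~$k$; in particular, $\ell_1$ is the number of leaves.

\section{Two optimal players}
\label{sec:optimal}

Let $\OO(T)$ be the first player's probability of winning when both players are optimal. For completeness, we give a condensed form of the argument in~\cite{BL}.

\begin{theorem}[{\cite[Theorem 3.1]{BL}}]
If $T$ is a tree of order~$n$, then $n \OO(T) = \lceil n/2 \rceil$.
\end{theorem}

\begin{proof}
We use induction on~$n$. If the first guess is~$v$, then $n$ times the second player's probability of winning is
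\[
  \sum_{T'} \abs{T'} \OO(T')
    = \sum_{T'} \Bigl\lceil \frac{\abs{T'}}{2} \Bigr\rceil
    \ge \Bigl\lceil \frac{n-1}{2} \Bigr\rceil ,
\]
with equality if $v$ is a leaf or $n = 1$. Hence $n \OO(T) = n - \lceil (n-1)/2 \rceil = \lceil n/2 \rceil$.
\end{proof}

\section{An optimal player versus a random player}
\label{sec:mixed}

Suppose now that an optimal player faces a random one. Let $\PP(T)$ and $\QQ(T)$ be the optimal player's probabilities of winning when moving first and second, respectively. If $T$ has order~$n$, conditioning on the first guess gives
\begin{equation} \label{eq:mixed}
  n \PP(T) = 1 + \max_v \sum_{T'} \abs{T'} \QQ(T')
  \qquad \text{and} \qquad
  n^2 \QQ(T) = \sum_{B} \abs{B} \PP(B) ,
\end{equation}
where $B$ runs over the limbs of~$T$. For each of the two bounds, we subtract a suitable linear function of~$n$ and follow the remainder through~\eqref{eq:mixed}.

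\subsection{The upper bound}

Let $c_n = \binom{n}{n/2} 2^{-n}$ for even~$n$ and $c_n = 0$ for odd~$n$. Equivalently, $c_0 = 1$, $c_1 = 0$, and $c_n = \frac{n-1}{n} c_{n-2}$ for $n \ge 2$. In particular, $0 \le c_n \le \frac12$ for $n \ge 1$. A single induction evaluates the stars and shows that they are extremal.

\begin{theorem}[{\cite[Theorems 4.1 and 4.10]{BL}}]
If $T$ is a tree of order~$n$, then
\[
  \PP(T) \le \frac23 - \frac{1 - 2c_{n-1}}{3n}
  \qquad \text{and} \qquad
  \QQ(T) \le \frac23 - \frac{2 - 2c_n}{3n} \, ,
\]
with equality in both if $T = S_n$.
\end{theorem}

\begin{proof}
Define $\alpha$ and $\beta$ by $3n \PP(T) = 2n - 1 + 2\alpha(T)$ and $3n \QQ(T) = 2n - 2 + 2\beta(T)$. Then \eqref{eq:mixed} becomes
\[
  \alpha(T) = \max_v \Bigl( 1 + \sum_{T'} \bigl( \beta(T') - 1 \bigr) \Bigr)
  \qquad \text{and} \qquad
  n \beta(T) = \sum_{e} \bigl( \alpha(B_e) + \alpha(B'_e) - 1 \bigr) ,
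\]
where $B_e$ and $B'_e$ are the limbs left by deleting the edge~$e$. We show by induction that $\alpha(T) \le c_{n-1}$ and $\beta(T) \le c_n$. Both are equalities for $n = 1$, so let $n \ge 2$.

In the maximum, a leaf~$v$ gives $\beta(T \smallsetminus v) \le c_{n-1}$, and any other vertex gives at most $1 - \frac12 - \frac12 = 0$. In the sum over edges, an edge at a leaf~$v$ gives $\alpha(T \smallsetminus v) \le c_{n-2}$, and any other edge gives at most $\frac12 + \frac12 - 1 = 0$. Thus $\alpha(T) \le c_{n-1}$ and $\beta(T) \le \frac{n-1}{n} c_{n-2} = c_n$. Every edge of~$S_n$ meets a leaf whose deletion leaves~$S_{n-1}$, so equality passes from $S_{n-1}$ to~$S_n$.
\end{proof}

\subsection{The lower bound}

We need just one fact about the shape of a tree. It is also the inequality to which the proof in~\cite{BL} reduces.

\begin{lemma} \label{lemma:limbs}
Every tree of order at least~$5$ satisfies
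$15 \ell_1 - 12 \ell_2 + 9 \ell_3 - 2 \ell_4 + 3 \ell_5 \ge 12$.
\end{lemma}

\begin{proof}
Let $m$ be the number of leaves whose neighbor has degree at least~$3$. A limb of order~$2$ is a leaf together with a neighbor of degree~$2$, so $\ell_2 = \ell_1 - m$.

Remove the base~$w$ from a limb of order~$4$. The other three vertices fall into $\deg(w) - 1$ limbs. If $\deg(w) = 2$, we obtain a limb of order~$3$, which determines the original limb. Otherwise $\deg(w)$ is $3$ or~$4$, and one of the pieces is a leaf adjacent to~$w$. There are at most~$m$ such vertices~$w$, and each is the base of at most four limbs. Hence $\ell_4 \le \ell_3 + 4m$, and
\[
  15 \ell_1 - 12 \ell_2 + 9 \ell_3 - 2 \ell_4 + 3 \ell_5
    \ge 3 \ell_1 + 4m + 7 \ell_3 + 3 \ell_5 .
\]
For a path, the right side is at least~$20$. Any other tree has $\ell_1 \ge 3$, so the right side is at least~$12$ unless $\ell_1 = 3$ and $m = \ell_3 = \ell_5 = 0$. This cannot happen: a tree with three leaves consists of three paths attached to a central vertex, $m = \ell_3 = 0$ forces each of these paths to have order~$2$, and then $\ell_5 = 3$.
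\end{proof}

\begin{theorem}[{\cite[Theorem 4.12]{BL}}]
If $T$ is a tree of order $n \ge 4$, then
\[
  \PP(T) > \frac{9}{16}
  \qquad \text{and} \qquad
  \QQ(T) \ge \frac{9}{16} - \frac{5}{16n} \, .
\]
\end{theorem}

\begin{proof}
For trees of every order~$n$, define $\xi$ and $\eta$ by
\[
  48 n \PP(T) = 27n + 6 + \xi(T)
  \qquad \text{and} \qquad
  48 n \QQ(T) = 27n - 15 + \eta(T) .
\]
Pairing the two limbs at each edge gives $\sum_B (27 \abs{B} + 6) = (n-1)(27n + 12) = n(27n - 15) - 12$. So \eqref{eq:mixed} yields
\begin{equation} \label{eq:lower}
  \xi(T) \ge \eta(T \smallsetminus v) \ \text{ for every leaf } v,
  \qquad \text{and} \qquad
  n \eta(T) = \sum_B \xi(B) - 12 .
\end{equation}

Let $(\delta_1, \dots, \delta_5) = (15, -12, 9, -2, 3)$, and let $\delta_k = 0$ for $k \ge 6$. We show by induction that $\xi(T) \ge \delta_n$ and $\eta(T) \ge \delta_{n+1}$. The first inequality is an equality for $n = 1$ and follows from~\eqref{eq:lower} for $n \ge 2$. For the second, \eqref{eq:lower} gives
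\[
  n \eta(T) \ge \sum_k \delta_k \ell_k - 12 .
\]
If $n \ge 5$, the right side is nonnegative by Lemma~\ref{lemma:limbs}. For the remaining trees $S_1$, $S_2$, $S_3$, $P_4$, $S_4$, the sum $\sum_k \delta_k \ell_k$ equals $0$, $30$, $6$, $24$, $72$, so $\eta$ is at least $-12$, $9$, $-2$, $3$, $15$, respectively. This completes the induction.

For $n \ge 4$ we now have $\xi(T) \ge -2 > -6$ and $\eta(T) \ge 0$, which give the two bounds.
\end{proof}

\section{Two random players}
\label{sec:random}

Let $\RR(T)$ be the first player's probability of winning when both players are random. For a vertex~$r$ of~$T$, define the \emph{advantage} $a(r)$ to be the first player's probability of winning minus the second player's, given that the target is~$r$. If $T$ has order~$n$, then
\begin{equation} \label{eq:average}
  2 \RR(T) - 1 = \frac1n \sum_r a(r) .
\end{equation}

\subsection{A fixed target}

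Root $T$ at the target~$r$. The \emph{branches} of~$T$ are the components of $T \smallsetminus r$, each rooted at its vertex adjacent to~$r$. The game is now the vertex version of the cutting process of Meir and Moon~\cite{MM}, and we recall Janson's description of it~\cite{Janson}.

Give the vertices independent labels~$U_v$, uniform in $[0,1]$, and let each player always guess the remaining vertex with the smallest label. Permuting the labels of the remaining vertices does not alter the earlier guesses, so each guess is uniform, as it should be. Call $v$ a \emph{record} if it has the smallest label on the path from the root to~$v$; the root itself is always a record. When a vertex is guessed, its whole path to the root still remains, so it is a record. Conversely, while a record remains, no other vertex on its path to the root can be guessed, so it stays until it is guessed itself. Thus \emph{the guessed vertices are exactly the records}.

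For any rooted tree~$T$ and $0 \le t \le 1$, let $N_T(t)$ be the number of records with label less than~$t$, and put
\[
  f_T(t) = \EE \bigl[ (-1)^{N_T(t)} \bigr] , \qquad
  g_T(t) = \prod_{\text{branches } B} f_B(t) , \qquad
  G_T(t) = \int_0^1 \mathbf{1}_{s < t} \, g_T(s) \, ds .
\]
Since every factor lies in $[-1, 1]$, we have $\abs{g_T} \le \abs{f_B}$ for each branch~$B$. For a single vertex, $g_T = 1$ and $f_T = 1 - 2t$.

\begin{lemma} \label{lemma:recursion}
Let $T$ be a tree rooted at~$r$.
\begin{enumerate}[(a)]
\item We have $f_T = (1-t) g_T - G_T$.
\item We have $a(r) = \int_0^1 g_T \, dt$.
\item If $r$ is a leaf, then $a(r) = 0$.
\end{enumerate}
\end{lemma}

\begin{proof} \
\begin{enumerate}[(a)]
\item
Condition on $U_r = s$. The records of~$T$ are $r$ and those records of the branches whose labels are less than~$s$. Hence $N_T(t)$ equals $\sum_B N_B(t)$ if $s > t$ and $1 + \sum_B N_B(s)$ if $s < t$. The branches are independent, so the conditional expectation of $(-1)^{N_T(t)}$ is $g_T(t)$ in the first case and $-g_T(s)$ in the second. Now integrate over~$s$.

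\item
The first player wins exactly when the number of guesses, $N_T(1)$, is odd. So $a(r) = -f_T(1) = G_T(1)$.

\item
There is a single branch~$B$, and by~(a) the function $g_T = f_B$ is the derivative of $(1-t) G_B$, which vanishes at both $0$ and~$1$. \qedhere
\end{enumerate}
\end{proof}

Part~(c) was observed in \cite[Section~6.4]{BL}. Part~(a) shows inductively that all our functions are polynomials. The next lemma is the heart of the argument; we write $\norm{f}^2 = \int_0^1 f^2 \, dt$.

\begin{lemma} \label{lemma:norm}
Let $T$ be a rooted tree. Then $\norm{f_T}^2 = \frac13$ if $\abs{T} = 1$, and $\norm{f_T}^2 \le \frac{2}{15}$ if $\abs{T} \ge 2$.
\end{lemma}

\begin{proof}
Squaring Lemma~\ref{lemma:recursion}(a) and using $G_T' = g_T$ gives
\begin{equation} \label{eq:identity}
  f_T^2 = (1-t)^2 g_T^2 - \frac{d}{dt} \Bigl[ (1-t) G_T^2 \Bigr] .
\end{equation}
The bracket vanishes at $0$ and~$1$, so $\norm{f_T} = \norm{(1-t) g_T}$. For a single vertex, this gives $\norm{f_T}^2 = \frac13$. Otherwise $T$ has a branch~$B$, and
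\[
  \norm{f_T}^2 \le \int_0^1 (1-t)^2 f_B^2 \, dt .
\]
If $\abs{B} = 1$, the right side is $\int_0^1 (1-t)^2 (1-2t)^2 \, dt = \frac{2}{15}$. If $\abs{B} \ge 2$, it is at most $\norm{f_B}^2$, which is at most~$\frac{2}{15}$ by induction.
\end{proof}

\begin{remark}
The equality of norms used here is classical. Set $u = 1 - t$ and $\varphi(u) = u \, g_T(1-u)$. Then $f_T(t) = \varphi(u) - \int_u^1 \varphi(s) \, ds/s$, and the equality expresses the fact that $I - C^*$ is an isometry, where $C$ is the Ces\`aro operator on $L^2(0,1)$; see Brown, Halmos, and Shields~\cite{BHS}.
\end{remark}

\subsection{A random target}

It remains to average over the target.

\begin{theorem}[{\cite[Theorem 5.4]{BL}}] \label{thm:random}
If $T$ is a tree of order $n \ge 2$, then
\[
  \frac{13}{30} < \RR(T) < \frac{17}{30} \, .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:average}, it is enough to show that $\sum_r \abs{a(r)} < \frac{2}{15} n$. Leaves contribute nothing, by Lemma~\ref{lemma:recursion}(c). This settles $n = 2$, so let $n \ge 3$.

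Let $r$ be a non-leaf, and let $j(r)$ be the number of leaves adjacent to it. Root $T$ at~$r$ and choose two distinct branches $B$ and~$B'$. By Lemma~\ref{lemma:recursion}(b) and Cauchy--Schwarz,
\begin{equation} \label{eq:CS}
  \abs{a(r)} \le \int_0^1 \abs{f_B f_{B'}} \, dt \le \norm{f_B} \, \norm{f_{B'}} .
\end{equation}
Exactly $j(r)$ branches are single vertices. So by Lemma~\ref{lemma:norm}, the right side is at most $\frac{2}{15}$, $\frac{\sqrt{10}}{15}$, or $\frac{5}{15}$ according as $j(r)$ is $0$, $1$, or at least~$2$. Therefore
\[
  \abs{a(r)} \le \frac{2}{15} \bigl( 1 + j(r) \bigr) ,
\]
and the inequality is strict if $j(r) \ge 1$. Every leaf is adjacent to exactly one non-leaf, so the numbers $1 + j(r)$ add up to~$n$, and some $j(r)$ is positive. Summing over the non-leaves finishes the proof.
\end{proof}

\begin{remark}
At the center of~$S_n$, Lemma~\ref{lemma:recursion}(b) gives the advantage $\int_0^1 (1-2t)^{n-1} \, dt$. So $\RR(S_n)$ is $\frac12 + \frac{1}{2n^2}$ for odd~$n$ and $\frac12$ for even~$n$, which is \cite[Theorem~5.1]{BL}.
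\end{remark}

\subsection{Large trees}

All the results of~\cite{BL} quoted in the introduction have now been proved. We add that the constants in Theorem~\ref{thm:random} can both be replaced by $\frac12 + o(1)$, even if the target is fixed.

\begin{theorem} \label{thm:large}
If $T$ is a tree of order $n \ge 2$, then $\abs{a(r)} \le (36n)^{-1/5}$ for every vertex~$r$. Consequently,
\[
  \abs[\Big]{\RR(T) - \frac12} \le \frac12 (36n)^{-1/5} .
\]
\end{theorem}

\begin{proof}
We may assume that $r$ is not a leaf. Root $T$ at~$r$, and let $h$ be the greatest distance from $r$ to another vertex. We prove one bound that is good for large~$h$ and another that is good for small~$h$.

For any rooted tree~$B$ and integer $k \ge 0$, multiplying \eqref{eq:identity} by $(1-t)^k$ and integrating by parts gives
\[
  \int_0^1 (1-t)^k f_B^2 \, dt
    = \int_0^1 (1-t)^{k+2} g_B^2 \, dt - k \int_0^1 (1-t)^k G_B^2 \, dt
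    \le \int_0^1 (1-t)^{k+2} g_B^2 \, dt .
\]
A longest path from~$r$ determines rooted trees $B_1, \dots, B_h$ such that $B_1$ is a branch of~$T$ and $B_{i+1}$ is a branch of~$B_i$. Since $\abs{g_{B_i}} \le \abs{f_{B_{i+1}}}$ and $g_{B_h} = 1$, applying the inequality $h$ times gives $\norm{f_{B_1}}^2 \le \int_0^1 (1-t)^{2h} \, dt < \frac{1}{2h}$. By \eqref{eq:CS} and Lemma~\ref{lemma:norm},
\begin{equation} \label{eq:tall}
  a(r)^2 \le \frac{1}{6h} \, .
\end{equation}

Next, let $L$ be the number of leaves. The paths from $r$ to the leaves cover~$T$, so $n \le 1 + Lh \le (L+1) h$. Condition on the labels of the non-leaves. This decides which non-leaves are records. Each leaf~$z$ is then independently a record with probability~$M_z$, the smallest label among its proper ancestors. Since $a(r) = -f_T(1)$, the AM--GM inequality gives
\[
  \abs{a(r)}
    \le \EE \prod_z \abs{1 - 2M_z}
    \le \frac1L \sum_z \EE \bigl[ \abs{1 - 2M_z}^L \bigr] .
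\]
Now $\abs{1 - 2M_z}^L$ is at most the sum of $\abs{1 - 2U_v}^L$ over the proper ancestors~$v$ of~$z$. This sum has at most $h$ terms, each with expectation $\frac{1}{L+1}$. Hence
\begin{equation} \label{eq:short}
  \abs{a(r)} \le \frac{h}{L+1} \le \frac{h^2}{n} \, .
\end{equation}
Multiplying \eqref{eq:short} by the square of~\eqref{eq:tall} gives $\abs{a(r)}^5 \le \frac{1}{36n}$. The bound on $\RR(T)$ follows from~\eqref{eq:average}.
\end{proof}

\section{Other questions}
\label{sec:questions}

\subsection{Extremal trees}

Conjectures 4.9 and~5.3 of~\cite{BL} assert that $\PP$, $\QQ$, and~$\RR$ take their extreme values, among trees of a given order, at the path and the star. We have not settled either conjecture. The second would improve the error term for $\RR(T)$ in Theorem~\ref{thm:large} to $O(1/n)$. Does $a(r) = O(1/n)$ hold uniformly over all trees and targets? The center of a star of odd order shows that no better rate is possible.

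\subsection{The sign of the advantage}

Boppana and Lewis tentatively conjecture that, between two random players, no fixed target favors the second player \cite[Section~6.4]{BL}. By Lemma~\ref{lemma:recursion}, this says that $\int_0^1 g_T \, dt \ge 0$ for every rooted tree~$T$. Our estimates discard signs and so do not address it.

\subsection{Limiting distributions}

In \cite[Section~6.2]{BL} it is asked how the win probabilities are distributed over trees of large order. For two random players, Theorem~\ref{thm:large} shows that the limit is a point mass at~$\frac12$, however the trees are sampled. We do not know the answer when just one player is random.

\end{document}
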